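\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\He}{He}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}

\begin{document}

\begin{center}
\Large\textbf{Lossless Robust Fusion from One Observation per Subsample}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We show that a sample can be split and fused in a single round with no asymptotic loss of efficiency, however fast the number of subsamples grows. Each subsample reports a fixed number of statistics and one suitably chosen observation. The result holds for general $M$-estimators under conditions of Huber's type, which allow discontinuous scores and non-convex problems. We also find the exact minimax efficiency of fusing subsample medians alone. As the number of subsamples grows, it falls through the values $1$, $6/7$, $120/149,\dots$ to the value $2/\pi$ of the median of medians. Applications are given to location and scatter, regression quantiles, functional data and clustering.
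\end{abstract}

\section{Introduction}

When a sample of size $n$ is too large to be processed at once, it is natural to cut it into $m$ subsamples of size $l$, summarize each of them, and combine the summaries. Aaron, Cholaquidis, Fraiman and Ghattas \cite{acfg} proposed a robust way of doing so, the robust fusion method (RFM): compute a robust estimate on each subsample and take the deepest point of these estimates. The method resists outliers, but it is in general less efficient than the estimator based on the whole sample. We ask whether this loss is necessary.

The usual ways of avoiding it restrict either the number of subsamples or the protocol. Averaging the local estimates is efficient when $m=o(l)$, that is, $m=o(\sqrt n)$. For smooth problems, a bias correction extends the range to $m=o(l^2)$; see \cite{zdw,rn}, and \cite{lx} for the fusion of linearized estimating equations. For regression quantiles, averaging is known to fail beyond essentially $\sqrt n$ subsamples \cite{vcc}. The bounds for robust fusion rules in \cite{mi,ms,tu} likewise contain a bias term that does not decrease with $m$. Such restrictions can be relaxed by returning to the subsamples several times \cite{jly,clz}.

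For a single round there is a negative result. If an observation may be an arbitrary convex loss function on $\R^p$ with Lipschitz gradient, summaries of $B$ bits leave an error of order $l^{-1/2}(mB)^{-1/p}$, up to logarithms \cite{ssg}. In a statistical problem, however, the loss is known and an observation is cheap to transmit. We prove that one observation per subsample, together with a fixed number of statistics, removes every relation between $m$ and $l$. To our knowledge, no earlier one-round method with summaries of bounded size has this property for general $M$-estimators.

The toy example of \cite{acfg} shows what is at stake. The median of the $m$ subsample medians has efficiency $2/\pi$ relative to the median of the whole sample. One may hope that a better function of the subsample medians recovers the loss. We show that, for sufficiently smooth densities, the best possible efficiency is as follows.
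\[
\begin{array}{c|cccc}
\text{number of subsamples} & m\ll l & l\ll m\ll l^3 & l^3\ll m\ll l^5 & \cdots\\ \hline
\text{minimax efficiency} & 1 & 6/7 & 120/149 & \cdots
\end{array}
\]
The reciprocals of these numbers are the partial sums of the series for $\arcsin 1=\pi/2$. For densities with $s$ derivatives and $m\gg l^s$, no function of the medians improves on $2/\pi$, even with the help of $o(\sqrt l)$ fresh observations per subsample. Our method uses a single observation, drawn preferentially near the local median, and has efficiency one in all these regimes.

The construction uses some familiar ideas. Sampling with unequal probabilities goes back to \cite{hh}, and our probabilities are in the spirit of the sensitivities of \cite{ls}. Control variates centred at a reference point are used in optimization \cite{jz} and in Monte Carlo methods \cite{bfr}. Evaluations of the local gradient at random points appear in \cite{ssg}. Sampling schemes for distributed quantiles are given in \cite{hwyl}; for accuracy $n^{-1/2}$ they use about $\sqrt l$ observations per subsample. The new point is a summary of bounded size which reproduces the local estimating function with no bias at all, and with negligible added variance near the unknown parameter.

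Section \ref{general} describes the method, proves its efficiency and robustness, and solves the problem of fusing medians. Section \ref{appl} gives applications, including a version for parameters in a Hilbert space.

\section{A general setup for lossless fusion}\label{general}

Let $X,X_1,\dots,X_n$ be iid with law $P$ on an arbitrary measurable space, and let $n=ml$. An $M$-estimator of $\theta_0\in\R^p$ is specified by a score $\psi(x,\theta)\in\R^p$. We write
\[
\lambda(\theta)=\E\psi(X,\theta),\qquad
\Psi_j(\theta)=\frac1l\sum_{i=(j-1)l+1}^{jl}\psi(X_i,\theta),\qquad \delta=l^{-1/2}.
\]
The local estimate $\hat\theta_j$ is an approximate zero of $\Psi_j$, computed by the same rule on each subsample. For a function $Z$, put $\osc(Z;t,r)=\sup_{|t'-t|\le r}|Z(t')-Z(t)|$. Following Huber \cite{hu}, let
\[
u(x,\theta,r)=\osc(\psi(x,\cdot);\theta,r).
\]
As usual, suprema and estimators are assumed to be measurable. We fix two probability densities on $\R^p$,
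\[
g(v)\propto(1+|v|)^{-p-1},\qquad \kappa(v)\propto(1-|v|)_+.
\]
For a bandwidth $\eta\in(0,1]$, the smoothed score is
\[
\psi_\eta(x,\theta)=\int\psi(x,\theta+\eta\delta v)\kappa(v)\,dv .
\]

The method is given in Table \ref{alg}. Each summary consists of $p^2+4p+1$ numbers and one observation. From the $j$th summary we build the function
\begin{equation}\label{recon}
\tilde\Psi_j(\theta)=A_j(\theta)
+\frac{D_j}{\eta^p g(V_j)}\,\kappa\Big(\frac{\zeta_j-\theta}{\eta\delta}\Big)
+w_j\big[\psi(W_j,\theta)-\psi_\eta(W_j,\theta)\big].
\end{equation}
The first term is a linearization of $\Psi_j$. The second corrects it at scales larger than $\eta\delta$, and the third at all finer scales.

\begin{table}[ht]
\centering
\begin{tabular}{|p{0.93\textwidth}|}
\hline
\textbf{On each subsample $j$, independently of the others:}\\[2pt]
a) Compute $\hat\theta_j$ and the affine map $A_j$ that agrees with $\Psi_j$ at $\hat\theta_j,\hat\theta_j+\delta b_1,\dots,\hat\theta_j+\delta b_p$, where $b_1,\dots,b_p$ is the canonical basis.\\[2pt]
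b) Draw $V_j$ with density $g$. Put $\zeta_j=\hat\theta_j+\delta V_j$ and $D_j=\Psi_j(\zeta_j)-A_j(\zeta_j)$.\\[2pt]
c) Draw one observation $W_j$ of the subsample, with probabilities proportional to
\[a_j(x)=1+\delta^{-1}\textstyle\sum_{i\ge0}4^{-i}u(x,\hat\theta_j,2^i\delta).\]
Put $w_j=\bar a_j/a_j(W_j)$, where $\bar a_j$ is the average of $a_j$ over the subsample.\\[2pt]
d) Report $(\hat\theta_j,A_j,V_j,D_j,w_j,W_j)$.\\[2pt] \hline
\textbf{Fusion:}\\[2pt]
e) Compute the deepest point $\tilde\theta^{RFM}$, that is, a minimizer of $\sum_j|\hat\theta_j-\theta|$.\\[2pt]
f) Return a point $\tilde\theta$ that minimizes $|m^{-1}\sum_j\tilde\Psi_j(\theta)|$, up to $1/n$, over $|\theta-\tilde\theta^{RFM}|\le\delta$.\\[2pt] \hline
\end{tabular}
\caption{Lossless fusion of $M$-estimators.}\label{alg}
\end{table}

\subsection{Full efficiency for any number of subsamples}

We will use two assumptions.

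\medskip
\noindent\textbf{H1} There are constants $L,R>0$ such that:
\begin{itemize}
\item[(a)] $F(X)=\sup_\theta|\psi(X,\theta)|$ has moments of all orders.
\item[(b)] $\E u(X,\theta,r)\le Lr$ whenever $|\theta-\theta_0|\le R$ and $r\le R$.
\item[(c)] $|\lambda(\theta)-\Lambda(\theta-\theta_0)|\le\omega(|\theta-\theta_0|)\,|\theta-\theta_0|$ for $|\theta-\theta_0|\le R$, where $\Lambda$ is invertible, $\omega$ is non-decreasing and $\omega(0+)=0$.
\end{itemize}
\noindent\textbf{H2} As $l\to\infty$:
\begin{itemize}
\item[(a)] $|\hat\theta_1|\le l$, and $P(|\hat\theta_1-\theta_0|>r)=O(l^{-k})$ for all $r,k>0$.
\item[(b)] $\E|\sqrt l\,\Psi_1(\hat\theta_1)|^k\to0$ for all $k>0$.
\end{itemize}

Conditions H1(b) and H1(c) come from Huber's theorem on asymptotic normality \cite{hu}. They do not require $\psi$ to be continuous. H1(a) holds for every bounded score. A score that is unbounded in $\theta$ can first be composed with the projection onto a compact convex parameter set.

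The bound $|\hat\theta_1|\le l$ can be enforced by truncation. On a Polish space, the rest of H2(a) holds for every estimator given by a functional that is weakly continuous at $P$, which is the usual condition for qualitative robustness. Indeed, the empirical measure leaves a fixed weak neighbourhood of $P$ with exponentially small probability.

\begin{thm}\label{main}
Assume H1 and H2, and put $\epsilon_l=l^{-1/16}+\omega(l^{-1/4})$. Let $m\to\infty$ and $l\to\infty$ in an arbitrary way, and let $\eta\to0$ with $\epsilon_l=o(\eta^{p+1})$. Then
\begin{equation}\label{expansion}
\E\Big|\sqrt n(\tilde\theta-\theta_0)+\Lambda^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i,\theta_0)\Big|^2\longrightarrow0 .
\end{equation}
The convergence is uniform over any class of laws on which H1 and H2 hold uniformly and $|\theta_0|$ and $\|\Lambda^{-1}\|$ are bounded.
\end{thm}

If $\omega(r)=O(r^\alpha)$ for some unknown $\alpha>0$, one may take $\eta=1/\log l$. The summaries themselves do not depend on $\eta$.

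The idea of the proof is that, after rescaling, a whole summary behaves like one observation of a score satisfying H1. The same linearization lemma can then be applied inside each subsample and across the subsamples.

We write $\|\cdot\|_k$ for the $L^k$ norm. The constants $C,C_k$ depend only on $k$, $p$ and the quantities in the assumptions, and $P$ is allowed to vary with $n$. Throughout, $m$ and $l$ are large enough. We use the following classical bound.

\medskip
\noindent\textbf{Theorem (Rosenthal).} If $Y_1,\dots,Y_N$ are iid and centred in $\R^p$ and $k\ge2$, their average satisfies
\[
\|\bar Y\|_k\le C_k\big(N^{-1/2}\|Y_1\|_2+N^{-1+1/k}\|Y_1\|_k\big).
\]

Our first lemma is a quantitative form of Lemma 3 in \cite{hu}.

\begin{lem}\label{huber}
Let $Z,Z_1,\dots,Z_N$ be iid random functions from $\{t\in\R^p:|t|\le2R\}$ to $\R^p$, with $N\ge R^{-2}$, and let $\bar Z$ be the average of the $Z_i$. Suppose that $\|\sup_t|Z(t)|\|_k\le C_k$ for all $k$, and that $\E\osc(Z;t,r)\le Lr$ for $|t|\le R$ and $r\le R$. Then
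\[
\Delta=\sup_{|t|\le R}\frac{|\bar Z(t)-\bar Z(0)-\E(Z(t)-Z(0))|}{N^{-1/2}+|t|}
\]
satisfies $\|\Delta\|_k\le C'_kN^{-1/16}$ for all $k$.
\end{lem}

\begin{proof}
We may take $k\ge\max(4,p)$. For $N^{-1/2}\le r\le R$, let $G(r)$ be the supremum of the numerator over $|t|\le r$. Given $\varepsilon\le1$, cover this ball by at most $(3/\varepsilon)^p$ balls of radius $\varepsilon r$ centred in it. On the ball with centre $t'$, the numerator is at most
\[
|\bar Z(t')-\bar Z(0)-\E(Z(t')-Z(0))|
+\Big|\frac1N\sum_i\osc(Z_i;t',\varepsilon r)-\E\osc(Z;t',\varepsilon r)\Big|+2L\varepsilon r .
\]
Both $|Z(t')-Z(0)|$ and $\osc(Z;t',\varepsilon r)$ have mean at most $Lr$ and bounded moments of all orders. Since $\E Y^2\le(\E|Y|\,\E|Y|^3)^{1/2}$, their $L^2$ norms are at most $Cr^{1/4}$. By Rosenthal's inequality, the first two terms have $L^k$ norm at most $C_kr^{1/4}N^{-1/2}$.

Taking the maximum over the centres costs a factor $(3/\varepsilon)^{p/k}\le3/\varepsilon$. Put $x_r=r^{-3/4}N^{-1/2}\le N^{-1/8}$ and choose $\varepsilon=\sqrt{x_r}$. We obtain
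\[
\|G(r)\|_k/r\le 2L\varepsilon+C_kx_r/\varepsilon\le C_k\sqrt{x_r}.
\]
Finally, $\Delta\le2\sum_rG(r)/r$, where $r$ runs over the numbers $2^{-i}R\ge N^{-1/2}$, $i\ge0$. The resulting series is geometric.
\end{proof}

In the next two lemmas we work with one subsample and drop its index. Put
\[
\tau=(\hat\theta-\theta_0)/\delta,\qquad T=|\tau|,\qquad \xi=\Psi(\theta_0)/\delta,\qquad \beta=1/\|\Lambda^{-1}\|.
\]
Then $\E\xi=0$ and $\|\xi\|_k\le C_k$.

\begin{lem}\label{local}
For all $k$ we have $\|T\|_k\le C_k$ and $\|\tau+\Lambda^{-1}\xi\|_k\to0$. Moreover,
\[
\mathcal E=\sup_{|t|\le5}\Big(\Big|\frac{\Psi(\theta_0+\delta t)}{\delta}-\xi-\Lambda t\Big|
+\Big|\frac{A(\theta_0+\delta t)}{\delta}-\xi-\Lambda t\Big|\Big)
\]
satisfies $\|\mathcal E\|_k\le C_k\epsilon_l$.
\end{lem}

\begin{proof}
Let $e(t)=\Psi(\theta_0+\delta t)/\delta-\xi-\Lambda t$. Lemma \ref{huber}, with $Z_i(t)=\psi(X_i,\theta_0+t)$ and $N=l$, and H1(c) give
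\begin{equation}\label{e}
|e(t)|\le\Delta(1+|t|)+\omega(\delta|t|)|t|\quad\text{for }\delta|t|\le R,
\qquad\|\Delta\|_k\le C_kl^{-1/16}.
\end{equation}
Fix $r\le R$ with $\omega(r)\le\beta/4$. On the event $\{\Delta\le\beta/4,\ \delta T\le r\}$,
\[
\beta T\le|\Lambda\tau|\le|\Psi(\hat\theta)|/\delta+|\xi|+\beta/4+\beta T/2 .
\]
The complement has probability $O(l^{-k})$ for every $k$, and $T\le Cl^{3/2}$ always. Together with H2(b), this gives $\|T\|_k\le C_k$.

Let $e^*=\sup_{|t|\le T+5}|e(t)|$. If $T+5\le l^{1/4}$, then \eqref{e} gives $e^*\le(\Delta+\omega(l^{-1/4}))(T+6)$. The opposite event has probability $O(l^{-k})$ for every $k$. On it we use $e^*\le2\sqrt l\,\bar F+C(T+5)$, where $\bar F$ is the subsample average of $F$. Hence $\|e^*\|_k\le C_k\epsilon_l$. In particular, $\Lambda\tau+\xi=\Psi(\hat\theta)/\delta-e(\tau)$ tends to zero in every $L^k$.

Lastly, $A(\theta_0+\delta t)/\delta-\xi-\Lambda t$ is the affine function that interpolates $e$ at $\tau,\tau+b_1,\dots,\tau+b_p$. For $|t|\le5$ it is therefore bounded by $C(T+6)e^*$. H\"older's inequality completes the proof.
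\end{proof}

\begin{lem}\label{summary}
Under the hypotheses of Theorem \ref{main}, the function $\Phi(t)=\tilde\Psi(\theta_0+\delta t)/\delta$ has the following properties.
\begin{itemize}
\item[(i)] Its conditional expectation given the subsample is exactly $\Psi(\theta_0+\delta t)/\delta$.
\item[(ii)] $\|\sup_{|t|\le4}|\Phi(t)|\|_k\le C_k$ for all $k$.
\item[(iii)] $\E\osc(\Phi;t,r)\le Cr$ for $|t|\le2$ and $r\le2$.
\item[(iv)] $\E|\Phi(0)-\xi|^2\to0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\Psi_\eta$ be the subsample average of $\psi_\eta$. Given the subsample, a change of variables shows that the second term of \eqref{recon} has mean
\[
\int(\Psi-A)(\theta+\eta\delta v)\kappa(v)\,dv=\Psi_\eta(\theta)-A(\theta),
\]
because $A$ is affine and $\kappa$ is even. For any function $h$,
\begin{equation}\label{hh}
\E[\,w\,h(W)\mid X_1,\dots,X_l\,]=\frac1l\sum_{i=1}^lh(X_i).
\end{equation}
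So the third term has conditional mean $\Psi(\theta)-\Psi_\eta(\theta)$, and (i) follows. For the other claims we treat separately the three terms $\Phi^{(1)},\Phi^{(2)},\Phi^{(3)}$ of $\Phi$.

\emph{First term.} The function $\Phi^{(1)}$ is affine. On $\{|t|\le4\}$, its supremum and its Lipschitz constant are at most $|\xi|+4\|\Lambda\|+\mathcal E$. Also $|\Phi^{(1)}(0)-\xi|\le\mathcal E$.

\emph{Second term.} The function $\Phi^{(2)}$ vanishes on $\{|t|\le4\}$ unless $|\zeta-\theta_0|\le5\delta$. In that case $|D|\le\delta\mathcal E$ and $|V|\le T+5$. Its supremum and its Lipschitz constant are therefore at most
\[
C\eta^{-p-1}\mathcal E\,(T+6)^{p+1},
\]
which tends to zero in every $L^k$ by Lemma \ref{local}.

\emph{Third term.} By H1(a) and H1(b), $\E u(X,\theta_0,r)\le Cr$ for all $r>0$. The subsample average $\bar u(r)$ of $u(X_i,\theta_0,r)$ differs from its mean by at most $C_k\delta$ in $L^k$. Since $\bar u$ is non-decreasing,
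\[
U:=\sup_{r\ge\delta}\frac{\bar u(r)}{r}\le C+2\sum_{i\ge0}\frac{|\bar u(2^i\delta)-\E\bar u(2^i\delta)|}{2^i\delta},
\]
and so $\|U\|_k\le C_k$. From $u(x,\hat\theta,2^i\delta)\le2u(x,\theta_0,(T+2^i)\delta)$ we get $\bar a\le1+4U(T+1)$.

Let $i$ be the least integer with $2^i\ge T+5$. If $\theta$ and $\theta'$ are within $5\delta$ of $\theta_0$, the definition of $a$ gives
\[
|\psi(W,\theta)-\psi(W,\theta')|\le2u(W,\hat\theta,2^i\delta)\le2\delta\,4^ia(W)\le8\delta(T+5)^2a(W).
\]
The factor $a(W)$ cancels against the weight $w=\bar a/a(W)$. Thus
\[
\sup_{|t|\le4}|\Phi^{(3)}(t)|\le8\bar a\,(T+5)^2,
\]
and the right-hand side has bounded moments of all orders.

Next, with $\theta=\theta_0+\delta t$,
\[
\osc(\Phi^{(3)};t,r)\le\frac w\delta\Big[u(W,\theta,r\delta)+\int u(W,\theta+\eta\delta v,r\delta)\kappa(v)\,dv\Big].
\]
By \eqref{hh} and H1(b), the mean of this bound is at most $2Lr$. In the same way,
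\[
\E|\Phi^{(3)}(0)|\le\delta^{-1}\E u(X,\theta_0,\eta\delta)\le L\eta .
\]
As the third moment is bounded, $\E|\Phi^{(3)}(0)|^2\le C\sqrt\eta\to0$. Adding the three terms proves (ii)--(iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first locate $\bar\tau=(\tilde\theta^{RFM}-\theta_0)/\delta$, which minimizes the convex function
\[
M_m(t)=\frac1m\sum_j(|\tau_j-t|-|\tau_j|).
\]
By Lemma \ref{local} and Lyapunov's theorem, every subsequence has a further subsequence along which $\tau$ converges in law to a centred Gaussian vector $G$. By symmetry,
\[
\E(|G-t|-|G|)\ge\E(1/2-|G|)_+>0\qquad\text{for }|t|=1/2 .
\]
Since $M_m$ is $1$-Lipschitz, it follows that $\E M_m\ge c>0$ on this sphere for large $l$. Hoeffding's inequality on a finite net shows that $M_m>0$ on the whole sphere, except with probability $Ce^{-c'm}$. As $M_m(0)=0$, we get
\[
P(|\bar\tau|>1/2)\le Ce^{-c'm}.
\]
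The inequality $M_m(\bar\tau)\le0$ also gives $|\bar\tau|\le2m^{-1}\sum_jT_j$, so $\bar\tau$ has bounded moments.

Let $\bar\Phi$ be the average of the iid functions $\Phi_1,\dots,\Phi_m$, and put $t^*=-\Lambda^{-1}\bar\Phi(0)$. By Lemma \ref{summary}(i), the variables $\Phi_j(0)-\xi_j$ are centred. Therefore, whatever the value of $m$,
\begin{equation}\label{noise}
\E\Big|\sqrt m\,\bar\Phi(0)-\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i,\theta_0)\Big|^2=\E|\Phi(0)-\xi|^2\longrightarrow0 .
\end{equation}
Rosenthal's inequality gives $\|\sqrt m\,t^*\|_k\le C_k$.

By Lemma \ref{summary}(ii) and (iii), Lemma \ref{huber} applies to the $\Phi_j$ with $N=m$ and $R=2$. Since $\E\Phi(t)=\lambda(\theta_0+\delta t)/\delta$, we obtain
\begin{equation}\label{lin}
|\bar\Phi(t)-\Lambda(t-t^*)|\le\Delta'(m^{-1/2}+|t|)\qquad\text{for }|t|\le2,
\end{equation}
where $\Delta'=\Delta+\omega(2\delta)$ and $\|\Delta\|_k\le C_km^{-1/16}$.

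Put $\tilde t=(\tilde\theta-\theta_0)/\delta$ and consider the event
\[
\mathcal G=\{|\bar\tau|\le1/2,\ |t^*|\le1/2,\ \Delta'\le\beta/2\}.
\]
On $\mathcal G$, the rescaled search ball contains $t^*$ and lies in $\{|t|\le2\}$. Hence $|\bar\Phi(\tilde t)|\le|\bar\Phi(t^*)|+1/m$. Using \eqref{lin} at both points,
\[
\beta|\tilde t-t^*|\le m^{-1}+\Delta'\big(2m^{-1/2}+2|t^*|+|\tilde t-t^*|\big).
\]
The last term can be absorbed on the left, and so $m\,\E[|\tilde t-t^*|^2\I_{\mathcal G}]\to0$.

The complement of $\mathcal G$ has probability $O(m^{-k})$ for every $k$, while $t^*$ and $|\tilde t|\le1+|\bar\tau|$ have bounded moments. Thus $m\,\E|\tilde t-t^*|^2\to0$. Since $\sqrt m\,\tilde t=\sqrt n(\tilde\theta-\theta_0)$, \eqref{expansion} follows from \eqref{noise}. As $P$ was allowed to vary with $n$, the convergence is uniform.
\end{proof}

Lemma \ref{local}, applied with $n$ in place of $l$, shows that the estimator $\hat\theta^{\,all}$ computed on the whole sample has the same expansion. This gives the following corollary.

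\begin{corollary}
For a fixed law $P$, under the hypotheses of Theorem \ref{main}, $n\,\E|\tilde\theta-\hat\theta^{\,all}|^2\to0$. In particular, the two estimators have the same normal limit.
\end{corollary}

\begin{rmk}
The cases not covered by Theorem \ref{main} are immediate. If $m$ is bounded, the average of the $\hat\theta_j$ is efficient by Lemma \ref{local}. If $l$ is bounded, the subsample itself is a summary of bounded size.
\end{rmk}

\subsection{Robustness, breakdown point and size of the summaries}

For every data set we have $|\tilde\theta-\tilde\theta^{RFM}|\le l^{-1/2}$. A pattern of outliers can therefore carry $\tilde\theta$ to infinity if and only if it can do so to the RFM estimator. In this sense the two have the same breakdown point.

Suppose next that the outliers occur at random, as in \cite{acfg}, so that $P$ is a mixture. Theorem \ref{main} does not assume that any model is correct. Whenever the mixture satisfies H1 and H2, the fused estimator has the same asymptotic bias and variance as the robust estimator computed on the whole contaminated sample.

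The method does not depend on transmitting real numbers exactly. With probability tending to one, all the reported numbers are bounded by a fixed power of $n$. On the search ball, \eqref{recon} is then Lipschitz in these numbers, with a constant bounded by a power of $n$. Rounding them to $C\log n$ binary digits changes the fused function by at most $1/n$ and each $\tau_j$ by $o(1)$. The proof tolerates both changes, so the expansion in \eqref{expansion} still holds in probability. Thus $O(\log n)$ bits and one observation per subsample suffice.

\subsection{Exact efficiency of the fusion of medians}

We now determine what can be achieved from the subsample medians $Y_1,\dots,Y_m$ alone, with $l$ odd. For an integer $s\ge1$, let $\mathcal F_s$ be the class of laws whose quantile function $Q\in C^{s+1}[0,1]$ satisfies
\[
|Q(1/2)|\le1,\qquad 1/2\le Q'\le2,\qquad |Q^{(i)}|\le1\quad(2\le i\le s+1).
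\]
Their densities have $s$ derivatives on the support. The median of the whole sample has asymptotic variance $Q'(1/2)^2/(4n)$. The best relative risk of a fusion rule is therefore
\[
\mathcal R(m,l)=\inf_S\ \sup_{\mathcal F_s}\ \frac{4n}{Q'(1/2)^2}\,\E\big(S(Y_1,\dots,Y_m)-Q(1/2)\big)^2,
\]
where the infimum is over all measurable functions. Define
\[
v_K=\sum_{i=0}^K\binom{2i}{i}\frac1{4^i(2i+1)} .
\]
Then $v_0=1$, $v_1=7/6$, $v_2=149/120$, and $v_K\uparrow\arcsin1=\pi/2$.

\begin{thm}\label{stairs}
Let $m,l\to\infty$ with $\log m/\log l\to\gamma\in[0,\infty]$.
\begin{itemize}
\item[(a)] If $\gamma<s$ and $2K-1<\gamma<2K+1$ for an integer $K\ge0$, then $\mathcal R(m,l)\to v_K$.
\item[(b)] If $\gamma>s$, then $\mathcal R(m,l)\to\pi/2$, and the median of medians is asymptotically minimax. This remains true if the rule also receives $o(m\sqrt l)$ further independent observations.
\end{itemize}
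\end{thm}

For the lower bound we use the following form of the van Trees inequality, obtained with the squared cosine prior; see \cite{gl}.

\medskip
\noindent\textbf{Theorem (van Trees).} Suppose the data have a density that is absolutely continuous in a parameter $h\in[-b,b]$, with centred score and Fisher information at most $I$. Then every estimator satisfies $\sup_h\E_h(\hat h-h)^2\ge(I+\pi^2/b^2)^{-1}$.

\begin{proof}[Proof of Theorem \ref{stairs}]
We can write
\[
Y_j=Q\Big(\frac12+\frac{U_j}{2\sqrt l}\Big),
\]
where the $U_j$ are iid with the known density $f_l(z)\propto(1-z^2/l)_+^{(l-1)/2}$. This density converges locally uniformly to the density $\varphi$ of a standard normal variable $Z$.

Let $\He_r$ be the Hermite polynomials. They are orthogonal for $\varphi$ and satisfy
\[
\E\He_r(Z)^2=r!,\qquad \He_{r+1}=z\He_r-\He_r',\qquad \He_{r+1}'=(r+1)\He_r .
\]
They vanish at zero for odd $r$, and $|\He_{2i}(0)|=(2i)!/(2^ii!)$. Hence $\sum_{r\le2K}\He_r(0)^2/(r+1)!=v_K$. Put
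\[
q_K=\sum_{r=0}^{2K}\frac{\He_r(0)}{(r+1)!}\He_r,\qquad
I_K=zq_K-q_K'=\sum_{r=0}^{2K}\frac{\He_r(0)}{(r+1)!}\He_{r+1}.
\]
By orthogonality,
\begin{equation}\label{hermite}
q_K(0)=\E I_K(Z)^2=v_K,\qquad \E I_K(Z)=0,\qquad \E[I_K'(Z)\,\chi(Z)]=\chi(0)
\end{equation}
for every polynomial $\chi$ of degree at most $2K+1$.

\medskip
\emph{Lower bound.} In case (a), let $q=q_K$. In case (b), let $q$ be any smooth function with compact support and $q(0)\ne0$. For fixed $b>0$ and $|h|\le b/\sqrt m$, consider
\[
Q_h(x)=x-\frac12+\frac h{2\sqrt l}\,q\big(2\sqrt l\,(x-1/2)\big).
\]
The perturbation and its first $s+1$ derivatives are $O(m^{-1/2}l^{(2K-1)/2})$ in case (a), and $O(m^{-1/2}l^{s/2})$ in case (b). Both bounds tend to zero, so $Q_h$ defines a law in $\mathcal F_s$. Its median is $hq(0)/(2\sqrt l)$, and $Q_h'(1/2)\to1$.

Under this law, $2\sqrt l\,Y_j=U_j+hq(U_j)$. The family is regular, because $f_l$ vanishes to high order at the ends of its support. Differentiating the density with respect to $h$ gives the score
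\begin{equation}\label{score}
-\frac{f_l'}{f_l}\,\frac q{1+hq'}-\Big(\frac q{1+hq'}\Big)',
\end{equation}
evaluated at $U_j$. On $[-\sqrt l,\sqrt l]$, both $hq'$ and $hq''$ tend to zero uniformly. Also $f_l'(z)/f_l(z)\to-z$, and $f_l+(f_l')^2/f_l\le C(1+z^2)e^{-z^2/4}$. By dominated convergence, the information in $Y_j$ tends to $\E(Zq(Z)-q'(Z))^2$, uniformly in $h$. Applying the van Trees inequality and then letting $b\to\infty$, we get
\begin{equation}\label{lower}
\liminf\mathcal R(m,l)\ge\frac{q(0)^2}{\E(Zq(Z)-q'(Z))^2}.
\end{equation}

In case (a), this ratio is $v_K$ by \eqref{hermite}. In case (b), take $q$ to be $q_K$ times a smooth cutoff. As the cutoff widens the ratio tends to $v_K$, and letting $K\to\infty$ gives $\pi/2$.

In case (b), the score of one further observation is \eqref{score} with $f_l$ replaced by the uniform density on $[-\sqrt l,\sqrt l]$. Since $q$ has compact support, its information is $O(l^{-1/2})$. Hence $o(m\sqrt l)$ observations add only $o(m)$ to the total information, and \eqref{lower} is unchanged.

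\medskip
\emph{Upper bound.} Fix finitely many points $z_i$ and weights $c_i$ such that
\begin{equation}\label{moments}
\sum_ic_i=1,\qquad\sum_ic_iz_i^r=0\quad(1\le r\le2K+1).
\end{equation}
Let $r_i=\lceil mP(U_1\le z_i)\rceil$, and use the combination of order statistics $S=\sum_ic_iY_{(r_i)}$. Put $d=\min(2K+1,s)$, so that $d>\gamma$ in case (a). By Taylor's formula and \eqref{moments},
\[
\sum_ic_i\,Q\Big(\frac12+\frac{z_i}{2\sqrt l}\Big)-Q(1/2)=O(l^{-(d+1)/2})=o(n^{-1/2})
\]
uniformly on $\mathcal F_s$.

By the central limit theorem for sample quantiles, the vector with entries $\sqrt m(U_{(r_i)}-z_i)$ is asymptotically centred normal. Its limiting covariance is that of the variables $\I\{Z>z_i\}/\varphi(z_i)$. Its moments are bounded as well. Indeed, Hoeffding's inequality gives $P(|U_{(r_i)}-z_i|>x)\le Ce^{-cmx^2}$ for $x\le1$, and larger deviations are handled by $|U_{(r_i)}|\le Cm^{-1}\sum_j|U_j|$. Since $|Q''|\le1$, the relative risk of $S$ converges, uniformly on $\mathcal F_s$, to
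\begin{equation}\label{var}
\operatorname{Var}\Big(\sum_i\frac{c_i}{\varphi(z_i)}\,\I\{Z>z_i\}\Big).
\end{equation}

Now take the $z_i$ on a grid of mesh $\varepsilon$ in $[-b,b]$, with $c_i=\varepsilon I_K'(z_i)\varphi(z_i)$. Let $\varepsilon\to0$ and then $b\to\infty$. Up to an additive constant, the sum in \eqref{var} converges in $L^2$ to $I_K(Z)$, so its variance tends to $v_K$. By \eqref{hermite}, the equations \eqref{moments} hold up to errors that tend to zero. These errors are removed by adding vanishing weights at $2K+2$ fixed distinct points, whose Vandermonde matrix is invertible. This proves (a).

For (b), take the single point $z_1=0$ with $c_1=1$. Then $S$ is the median of medians, the Taylor term is exactly zero, and \eqref{var} equals $1/(4\varphi(0)^2)=\pi/2$.
\end{proof}

The score $\psi(x,\theta)=\I\{x\le\theta\}-1/2$ and the subsample median satisfy H1 and H2 uniformly on $\mathcal F_s$, with $\omega(r)=Cr$. Theorem \ref{main} therefore gives the following contrast with Theorem \ref{stairs}.

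\begin{corollary}
For the median, the estimator of Table \ref{alg} with $\eta=1/\log l$ has relative risk tending to $1$, uniformly on $\mathcal F_s$, whenever $m,l\to\infty$.
\end{corollary}

\section{Some applications of lossless fusion}\label{appl}

\subsection{Location, scatter and regression quantiles}

For location and scatter in $\R^d$, let $\theta=(\mu,\log\Sigma)$ and $z=\Sigma^{-1/2}(x-\mu)$. The multivariate $t$ estimator with $\nu>1$ degrees of freedom has the score
\[
\psi(x,\theta)=\Big(\frac{\nu+d}{\nu+|z|^2}\,z,\ \ \frac{\nu+d}{\nu+|z|^2}\,zz^\top-I\Big).
\]
This score is bounded, and it is locally Lipschitz in $\theta$ uniformly in $x$. So H1(a) and H1(b) hold for every law. If $P$ has a density, the functional is well defined, weakly continuous and non-degenerate at $P$ \cite{dsw}, and the empirical equations are solved exactly. Theorem \ref{main} then applies with no moment condition on the data.

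For the regression quantile of order $\alpha$, the observation is $x=(z,y)$ and
\[
\psi(x,\theta)=z\,(\I\{y\le z^\top\theta\}-\alpha).
\]
Suppose that $|z|$ has moments of all orders, that the conditional density $f(y|z)$ is bounded and continuous in $y$, and that $\Lambda=\E[f(z^\top\theta_0|z)zz^\top]$ is positive definite. Here $\theta_0$ is the zero of $\lambda$, and the linear model need not be correct.

Then $\E u(X,\theta,r)\le2r\sup f\cdot\E|z|^2$, and H1 holds. By Lemma \ref{huber}, $\langle\Psi_1(\theta),\theta-\theta_0\rangle>0$ on any small fixed sphere around $\theta_0$, except with probability $O(l^{-k})$. Convexity then gives H2(a). Almost surely at most $p$ residuals vanish, so the minimizer satisfies $|\Psi_1|\le p\max_i|z_i|/l$, which gives H2(b). Hence regression quantiles can be fused efficiently in one round, far beyond the limit found in \cite{vcc} for averaging.

\subsection{Dispersion operators for functional data}

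Step b) of Table \ref{alg} uses the finite dimension of the parameter. For a smooth convex loss, a simpler construction works in any separable Hilbert space $\mathcal H$, at the price of a few more observations.

Let $Z_1,\dots,Z_n$ be iid in $\mathcal H$, and let
\[
\psi(z,\theta)=\frac{\theta-z}{\sqrt{1+\|\theta-z\|^2}} .
\]
This is the gradient of a strictly convex, coercive loss. Its averages over the population, over subsample $j$ and over the whole sample have unique zeros $\theta_0$, $\hat\theta_j$ and $\hat\theta^{\,all}$. For centred curves $X_i$, we may take the rank-one Hilbert--Schmidt operators $Z_i=X_i\otimes X_i$. Then $\theta_0$ is a robust dispersion operator of the kind studied in \cite{kp}.

Each subsample reports $\hat\theta_j$ and $B$ of its observations $W_{j1},\dots,W_{jB}$, drawn uniformly with replacement. The fused estimator $\tilde\theta$ is the zero of
\[
\tilde\Psi(\theta)=\frac1{mB}\sum_{j=1}^m\sum_{b=1}^B\big[\psi(W_{jb},\theta)-\psi(W_{jb},\hat\theta_j)\big].
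\]

\begin{thm}\label{hilbert}
For every law on $\mathcal H$, as $m\to\infty$ with arbitrary $l,B\ge1$, the zero $\tilde\theta$ exists and is unique with probability tending to one, and
\[
\|\tilde\theta-\hat\theta^{\,all}\|=O_P\big((nB)^{-1/2}\big).
\]
In particular, the fusion is lossless if $B\to\infty$, however slowly.
\end{thm}

\begin{proof}
The score is bounded by $1$ and is $1$-Lipschitz in $\theta$. Its derivative is at least $(1+\|\theta-z\|^2)^{-3/2}$ times the identity. Choose $R$ with $P(\|Z_1-\theta_0\|>R)\le1/4$. If half of a finite family of points lies within $R$ of $\theta_0$, its average loss is $c$-strongly convex on the ball of radius $2$ around $\theta_0$, where $c=c(R)>0$.

For a subsample, this condition fails with probability at most $C/l$. When it holds, monotonicity of the gradient gives $\min(\|\hat\theta_j-\theta_0\|,2)\le\|\Psi_j(\theta_0)\|/c$. Since $\E\|\Psi_j(\theta_0)\|^2\le1/l$,
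\[
\E\min(\|\hat\theta_j-\theta_0\|,2)^2\le C/l .
\]
The same bound holds for $\hat\theta^{\,all}$, with $n$ in place of $l$.

Given the data, the $mB$ terms of $\tilde\Psi(\hat\theta^{\,all})$ are independent, and their average has mean $m^{-1}\sum_j\Psi_j(\hat\theta^{\,all})=0$. Therefore
\[
\E\|\tilde\Psi(\hat\theta^{\,all})\|^2\le\frac1{m^2B}\sum_j\E\min(\|\hat\theta^{\,all}-\hat\theta_j\|,2)^2\le\frac C{nB}.
\]

With probability tending to one, half of the $W_{jb}$ lie within $R$ of $\theta_0$, $\|\hat\theta^{\,all}-\theta_0\|\le1$, and $\|\tilde\Psi(\hat\theta^{\,all})\|<c/2$. On this event, $\tilde\Psi$ is the gradient of a strictly convex function that is $c$-strongly convex on the unit ball around $\hat\theta^{\,all}$. It thus has a unique zero, at distance at most $\|\tilde\Psi(\hat\theta^{\,all})\|/c$ from $\hat\theta^{\,all}$.
\end{proof}

\subsection{Cluster analysis}

Theorem \ref{main} does not use convexity, so it applies to impartial trimmed $k$-means \cite{cgm}. Let $\alpha$ be the trimming level, and let $\theta=(c_1,\dots,c_k,r)$ list the centres and the trimming radius. Write $C_i(\theta)$ for the set of points within distance $r$ of $c_i$ whose nearest centre is $c_i$. For $r>0$, the score has the components
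\[
\frac{c_i-x}{r}\,\I\{x\in C_i(\theta)\}\quad(1\le i\le k),\qquad
\I\{\min_i|x-c_i|\le r\}-(1-\alpha).
\]
We set it to zero for $r\le0$. It is bounded.

Suppose that $P$ has a bounded positive density and a unique trimmed $k$-mean. Suppose also that H1(c) holds, which is the kind of non-degeneracy required for the central limit theorem on the whole sample \cite{ggm}. To match the labels, all subsamples order their centres along a common direction that separates the population centres. Almost every direction does so.

A change of size $\rho$ in $\theta$, near $\theta_0$, alters the cluster of a point only on a set of volume $O(\rho)$. This gives H1(b). The weak continuity of trimmed $k$-means \cite{cgm} gives H2(a). Each empirical centre is the mean of its cluster, so the empirical equations hold up to $O(1/l)$, which gives H2(b). Hence the fused centres and radius differ by $o_P(n^{-1/2})$ from those computed on the whole sample, whenever $m,l\to\infty$.

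\section{Concluding remarks}

We have studied how much efficiency must be given up when a sample is split and the pieces are fused in one round.

\begin{itemize}
\item For $M$-estimators under H1 and H2, none has to be given up. A fixed number of statistics and one observation per subsample suffice, and the breakdown point of the RFM is retained.
\item The restriction on the number of subsamples disappears because each summary is an exactly unbiased copy of the local estimating function.
\item If only the subsample medians are kept, a loss is unavoidable once $m\ge l^{1+\varepsilon}$. The best relative risk is a partial sum of the arcsine series, and the median of medians is minimax when $m$ is large enough.
\item Theorem \ref{main} is asymptotic and concerns a fixed parameter dimension. We have not optimized its remainder or studied its finite-sample behaviour. Growing dimension, and the boundary values of $\gamma$ in Theorem \ref{stairs}, are left open.
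\end{itemize}

\end{document}
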